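# On the largest uniform improvement of the adaptive kernel estimate of a density function

Claude

*Autonomous unpublished manuscript*

ABSTRACT. — Consider the kernel estimate of a density at a point, with a plug-in bandwidth $\hat h$. The pilot bandwidth is of order $n^{-1/5+\varepsilon}$, $0<\varepsilon<1/5$, and $\hat h$ is truncated so that $n^{-a}\le n\hat h^5\le n^b$, with $a,b>0$. Let $G_n$ be the largest fraction of the mean square error that another estimate can save at every density of a class. Near the point, the class imposes fixed positive lower and upper bounds and a fixed bound on the second derivative. Bretagnolle and Mielniczuk proved that $G_n\to0$ for smooth kernels subject to a shape condition, when $b<30\varepsilon/11$.

We prove that $G_n$ decreases at least polynomially for every $b$ and every even, compactly supported, second order kernel $K$ of bounded variation. If also $K'$ is Lipschitz and $K(0)>\int K^2$, then $\log(1/G_n)$ is of order $n^b$ if and only if $b\le5\varepsilon/2$. For the remaining piecewise $C^2$ kernels and $b\le\varepsilon/2$, the exact order of $G_n$ is $n^{-\kappa b}$, with an explicit $\kappa\in\{1/4,1,3/2,5/2\}$.

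*Key words:* Kernel estimate, plug-in bandwidth, relative risk, asymptotic minimaxity.

*Classification A.M.S.:* 62G07, 62G20, 62C20.

## 1. INTRODUCTION

Suppose that $X_1,\dots,X_n$ is a sample from a density $f$ on $\mathbb R$ and that $f(0)$ is to be estimated. The risk of an estimate $S$ is $R(f,S)=E_f(S-f(0))^2$. For an even kernel $K$ put

$$\hat f_h=\frac1{nh}\sum_{i=1}^nK(X_i/h),\qquad \alpha=K(0),\quad\beta=\int K^2,\quad\gamma=\int y^2K(y)\,dy. \tag{1.1}$$

For smooth $f$ the leading terms of $R(f,\hat f_h)$ are $\beta f(0)/(nh)+\gamma^2f''(0)^2h^4/4$. Their sum is smallest when

$$nh^5=\frac{\beta f(0)}{\gamma^2f''(0)^2}. \tag{1.2}$$

Woodroofe's adaptive estimate $\hat f_{\hat h}$ [12] uses pilot estimates of $f(0)$ and $f''(0)$ in (1.2). As in [1], we take a pilot bandwidth of order $n^{-1/5+\varepsilon}$, with $0<\varepsilon<1/5$, and confine $n\hat h^5$ to $[n^{-a},n^b]$. The full definition is (3.2).

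Fix $0<m<1<M$ and $B>0$. Let $\mathcal F$ consist of the densities such that, on $I=[-1/4,1/4]$, we have $m\le f\le M$ and $f'$ is Lipschitz with constant $B$. The *gain* available over an estimate $S$ is

$$G_n(S)=1-\inf_T\sup_{f\in\mathcal F}\frac{R(f,T)}{R(f,S)}, \tag{1.3}$$

where $T$ ranges over all estimates. It is the supremum of the $g\in[0,1]$ such that some $T$ satisfies $R(f,T)\le(1-g)R(f,S)$ throughout $\mathcal F$.

Bretagnolle and Mielniczuk [1, Corollary 3] proved that $\hat f_{\hat h}$ is asymptotically minimax in the sense that its gain tends to zero. They assumed that $K''$ is bounded, that $\beta\le\alpha=\sup|K|$, and that $b<30\varepsilon/11$. The Epanechnikov, triangular and uniform kernels are thereby excluded. Their Cramér–Rao argument yields at best the bound $O(n^{-b})$. In the opposite direction, Sacks and Strawderman [10] obtained a gain bounded away from zero, on a related class, over the linear minimax estimate of Sacks and Ylvisaker [11], for which $nh^5$ is constant.

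Later work has mostly used other criteria. Brown and Farrell [2] and Donoho and Liu [6] compared the maximal risk of kernel estimates with the minimax risk; see Young [13] for recent bounds in regression. Brown, Low and Zhao [3] studied the superefficiency of adaptive kernel estimates, and Cline [4] characterized the kernels that are admissible for integrated risk. We know of no determination of the order of (1.3) for the adaptive estimate.

We first show that the smoothness condition, the shape condition and the restriction on $b$ can all be removed. For every even, compactly supported kernel of bounded variation with $\gamma\ne0$,

$$G_n(\hat f_{\hat h})=O\big(n^{-\min(b,2\varepsilon)/4}\big).$$

We then find the order of the gain when such a kernel is piecewise $C^2$. With $C=n^b$, it is as follows.

| | $\alpha>\beta$ | $\alpha=\beta$ | $\alpha<\beta$ |
|---|---|---|---|
| $K$ has a jump | $C^{-1/4}$ | $C^{-1/4}$ (uniform) | $C^{-1/4}$ |
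| $K$ continuous, $K'$ has a jump | $C^{-3/2}$ (Epanechnikov, triangular) | $C^{-1}$ | $C^{-1/4}$ |
| $K$ and $K'$ continuous | $e^{-\Theta(C)}$ (biweight, triweight) | $C^{-5/2}$ | $C^{-1/4}$ |

The polynomial entries are proved for $b\le\varepsilon/2$. The exponential entry holds if and only if $b\le5\varepsilon/2$.

The idea of perturbing a density in the direction of the kernel comes from [1]. We replace their straight line of densities by a curve, along which the kernel is smoothed at a varying scale and receives a narrow peak at the origin. The prior on this curve is computed from the bias, as in Karlin's method [8], and is used through the integration by parts behind the van Trees inequality [7]. The lower bounds on the gain come from two explicit competitors. One modifies the kernel. The other truncates the estimate by means of a second bandwidth, a comparison in the spirit of Lepski [9].

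## 2. THE CONSTRUCTION

We use the following conditions. The first is always in force.

(a) $K$ is even and of bounded variation, $\int K=1$, and $K=0$ outside $[-A,A]$.

(b) $K$ is piecewise $C^2$: it is $C^2$ outside a finite set, at whose points $K,K',K''$ have finite one-sided limits, and $K$ has no removable discontinuity. In particular $K$ is continuous at $0$.

(c) $h=h(n)\to0$ and $C=nh^5\to\infty$.

Call $K$ *regular* if it has a Lipschitz derivative on $\mathbb R$ and $\alpha>\beta$. Under (b), put $j=0$ if $K$ has a jump or $\alpha<\beta$. Otherwise put $j=1$ if $K'$ has a jump and $j=2$ if it has none. Set

$$q=j\,1_{\{\alpha=\beta\}},\qquad p=4-2j+q,\qquad\kappa=(2j+1)/p. \tag{2.1}$$

Then $p=0$ exactly when $K$ is regular. In the other cases $C^{-\kappa}$ is the entry of the table.

All bounds below are meant for large $n$, uniformly over the densities considered. The positive constants $c,c'$ and those implied by $O$, $\lesssim$, $\asymp$ depend only on the kernels, the class and fixed tuning constants.

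Write $\sigma=(nh)^{-1/2}$, so that $h^2=\sigma\sqrt C$. For $f\in\mathcal F$ and all small $h$,

$$\operatorname{Var}_f\hat f_h\asymp\sigma^2,\qquad E_f\hat f_h-f(0)=O(h^2). \tag{2.2}$$

Note also that $f'$ is bounded on $I$, uniformly over $\mathcal F$.

We begin by approximating the kernel. Let $v$ be an even $C^\infty$ probability density supported by $[-1,1]$, with $v(0)>0$, and let $v_t=t^{-1}v(\cdot/t)$. Put $\bar K_t=K*v_t$ if $j\le1$ and $\bar K_t=K$ if $j=2$. Define

$$u_t=\bar K_t+\Gamma t^jv(\cdot/t).$$

If the constant $\Gamma$ is large enough, then for all small $t$ the function $u_t$ vanishes outside $[-2A,2A]$ and

$$\|u_t\|_\infty\lesssim1,\quad\|u_t''\|_\infty\lesssim t^{j-2},\quad\|K-u_t\|_2^2\lesssim t^{2j+1},\quad u_t(0)-\int Ku_t\asymp t^q. \tag{2.3}$$

Indeed, for $j=0$ bounded variation gives $\|K-\bar K_t\|_1\lesssim t$, and $\bar K_t''=K*v_t''$. For $j=1$ the difference $K-\bar K_t$ is $O(t)$ within distance $t$ of the exceptional points and $O(t^2)$ elsewhere, and $\bar K_t''=K'*v_t'$. The first three bounds follow, the case $j=2$ being immediate. The last one follows from

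$$u_t(0)-\int Ku_t=\alpha-\beta+O(t^j)+\Gamma t^j\big(v(0)+O(t)\big),$$

where the $O$ terms do not depend on $\Gamma$. The same argument shows that, under (a) alone, (2.3) holds with $j=q=0$.

Now let $f_0$ be a density equal to $1+sx^2/2$ on $I$, where $0\le s\lesssim C^{-1/2}$. Let $w_\theta$, $|\theta|\le\tau$, be uniformly bounded functions supported by $[-2A,2A]$, with $\theta\mapsto w_\theta$ even and piecewise constant. Our parametric family is

$$f_\theta(x)=Z_\theta^{-1}f_0(x)\exp\{\sigma\psi_\theta(x/h)\},\qquad\psi_\theta=\int_0^\theta w_z\,dz, \tag{2.4}$$

where $Z_\theta$ is the normalizing constant.

**LEMMA 1.** — *Assume (c). In each case below, $w_\theta$ and $\tau$ can be chosen so that all $f_\theta$ belong to $\mathcal F$ and every estimate $S$ satisfies*

$$G_n(S)\lesssim\Delta+\sigma^{-2}\sup_{|\theta|\le\tau}E_\theta(S-\hat f_h)^2. \tag{2.5}$$

*(i) With no further assumption, $\Delta=C^{-1/4}$ and $\tau\lesssim\log^2C$.*

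*(ii) Suppose that (b) holds, $K$ is not regular and $s=0$, and that $nh^7\to0$ if $q>0$. Then $\Delta=C^{-\kappa}$ and $\tau\lesssim\sqrt C$.*

*(iii) Suppose that $K$ is regular and $s=0$. Then $\Delta=e^{-c\tau^2}$, and $\tau$ may be any number in $[2,c_1\sqrt C]$, where $c_1>0$ is a constant.*

*Proof.* — Our choices will satisfy

$$\tau\lesssim\sqrt C,\qquad\|\psi_\theta''\|_\infty\le B\sqrt C/2. \tag{2.6}$$

The exponent in (2.4) then has second derivative at most $B/2$ in absolute value. It is supported by $[-2Ah,2Ah]$, so it is $O(h^2)$ and its derivative is $O(h)$. Hence $f_\theta\to1$ and $|f_\theta''|\le B/2+o(1)$ on $I$, which gives $f_\theta\in\mathcal F$. Also $Z_\theta=1+O(h\sigma|\theta|)$.

Define

$$\mu(\theta)=\frac{E_\theta\hat f_h-f_\theta(0)}\sigma,\qquad W(\theta)=\exp\int_0^\theta\mu(z)\,dz,\qquad\chi(\theta)=\min(1,\tau-|\theta|).$$

Give $\theta$ the prior density $\pi$ proportional to $\chi^2W$. Let $\mathbf E$ denote expectation over both $\theta$ and the sample $X$. The score

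$$\Sigma=\frac\partial{\partial\theta}\log\Big(\pi(\theta)\prod_if_\theta(X_i)\Big)$$

satisfies $\mathbf E(\Sigma\mid X)=0$, because the joint density is Lipschitz in $\theta$ and vanishes at $\pm\tau$. By the choice of $W$, the bias cancels in the identity

$$\frac{\hat f_h-f_\theta(0)}\sigma-\Sigma=\sigma\sum_i\Big\{(K-w_\theta)(X_i/h)-E_\theta(K-w_\theta)(X_i/h)\Big\}-\frac{2\chi'(\theta)}{\chi(\theta)}.$$

The second moment of the right side is at most

$$\Delta_0=M\int\|K-w_\theta\|_2^2\,\pi(\theta)\,d\theta+4\,\frac{\int\chi'^2W}{\int\chi^2W}. \tag{2.7}$$

Let $d^2$ be the last term of (2.5). Since $G_n\le1$, we may suppose that $d$ is below a small constant. Then $\mathbf E(S-f_\theta(0))^2\gtrsim\sigma^2$ by (2.2). Suppose that $R(f,T)\le(1-g)R(f,S)$ on $\mathcal F$. The posterior mean minimizes the Bayes risk, so

$$\begin{aligned}g\,\mathbf E(S-f_\theta(0))^2&\le\mathbf E(S-f_\theta(0))^2-\mathbf E(T-f_\theta(0))^2\\&\le\mathbf E\big[\mathbf E(S-f_\theta(0)\mid X)^2\big]\le2\sigma^2(\Delta_0+d^2).\end{aligned}$$

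It remains to arrange (2.6) and $\Delta_0\lesssim\Delta$.

We have

$$\sigma Z_\theta\,\mu(\theta)=\int K(y)(1+sh^2y^2/2)e^{\sigma\psi_\theta(y)}\,dy-e^{\sigma\psi_\theta(0)}.$$

Expanding the exponentials and using $\sigma\tau\lesssim h^2$ gives

$$\mu(\theta)=\mu_0-\int_0^\theta r_z\,dz+O(h^2|\theta|), \tag{2.8}$$

where $r_z=w_z(0)-\int Kw_z$ and $\mu_0=\gamma s\sqrt C/2=O(1)$.

In case (iii) take $w_\theta=K$. Then (2.6) holds if $c_1$ is small, and $\log W(\theta)=-(\alpha-\beta+o(1))\theta^2/2$. The first term of (2.7) vanishes, and the second is $O(e^{-c\tau^2})$.

We treat (i) and (ii) together, taking $j=q=0$ and $p=4$ in case (i). For a large constant $\Gamma_1$ put

$$t_0=(\Gamma_1/C)^{1/p},\qquad t_k=2^kt_0,\qquad\ell_k=(k+1)t_k^{-q/2},\qquad0\le k\le k_*=\lfloor\tfrac12\log_2(1/t_0)\rfloor.$$

All the $t_k$ are at most $\sqrt{t_0}$, which tends to zero. Let $[0,\tau]$ consist of consecutive blocks of lengths $\ell_0,\dots,\ell_{k_*}$, and put $w_\theta=u_{t_k}$ when $|\theta|$ lies in block $k$. By (2.3),

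$$\tau+\|\psi_\theta''\|_\infty\lesssim\sum_k\ell_kt_k^{j-2}=\sum_k(k+1)t_k^{-p/2}\lesssim\sqrt{C/\Gamma_1}.$$

This gives (2.6) when $\Gamma_1$ is large. If $q=0$, we also have $\tau\lesssim\log^2C$.

Next, $h^2=o(t_0^q)$. This is clear for $q=0$. For $q>0$ it follows from $q\le p$ and $h^2C=nh^7\to0$. Since $r_z\asymp t_k^q$ on block $k$, (2.8) yields

$$\log W(\theta)=\mu_0\theta-(1+o(1))Q(\theta),\qquad Q(\theta)=\int_0^{|\theta|}(|\theta|-z)r_z\,dz.$$

On block $0$ we have $Q\lesssim t_0^q\ell_0^2=1$. On block $k\ge1$ we have $Q\gtrsim t_{k-1}^q\ell_{k-1}^2=k^2$. The term $\mu_0\theta$ occurs only in case (i). There $Q\asymp\theta^2$, so $|\mu_0\theta|\le Q/4+O(1)$. Thus $W\gtrsim1$ on block $0$ and $W\lesssim e^{-ck^2}$ on block $k$.

Finally $\chi=1$ outside the last block, $\ell_0\ge1$ and $\ell_k/\ell_0\le k+1$. Therefore

$$\Delta_0\lesssim\sum_k(k+1)e^{-ck^2}(2^kt_0)^{2j+1}+e^{-ck_*^2}\lesssim t_0^{2j+1}\asymp C^{-(2j+1)/p}.\qquad\square$$

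The next two lemmas provide the competitors. We write $\hat f_h^L$ for (1.1) with $K$ replaced by $L$.

**LEMMA 2.** — *Assume (b) and (c), that $K$ is not regular, and that $nh^7\to0$ if $q>0$. There are kernels $L=L_n$ supported by $[-2A,2A]$, of uniformly bounded variation, with $\int L=1$ and $\int yL(y)\,dy=0$, such that*

$$R(f,\hat f_{h'}^L)\le(1-cC^{-\kappa})\,R(f,\hat f_{h'})\qquad(f\in\mathcal F,\ 0<h'\le h).$$

*Proof.* — For a bounded function $\phi$ supported by $[-2A,2A]$ set

$$Y(\phi)=\sqrt{nh'}\Big(\hat f_{h'}^\phi-f(0)\int\phi\Big).$$

This is linear in $\phi$. Writing $F(y)=f(h'y)$, we have

$$\operatorname{Cov}(Y(K),Y(\phi))=\int K\phi F-h'\int KF\int\phi F. \tag{2.9}$$

Put $\mu=EY(K)$, so that $EY(K)^2\lesssim1+\mu^2$. Define $t$ by $Ct^p=\nu^2$, where $\nu\le1$ is a small positive constant chosen below. We shall find $\phi$ of uniformly bounded variation, orthogonal to $1$ and $y$, with

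$$E[Y(K)Y(\phi)]\le-ct^{2j+1}(1+\mu^2),\qquad EY(\phi)^2\lesssim t^{2j+1}(1+\mu^2). \tag{2.10}$$

Since $t^{2j+1}\asymp C^{-\kappa}$, expanding the square then proves the lemma with $L=K+\zeta\phi$, for a small constant $\zeta>0$.

Let $\phi_1=v_t-K$. As $q\le j$,

$$(EY(v_t))^2\lesssim Ct^4=\nu^2t^{2j-q}\le\nu^2t^q.$$

The function $K\phi_1$ is even and bounded in $L^1$, and $\int\phi_1F=O(h^2)$. Use (2.9) and the inequality $\mu(z-\mu)\le(z^2-\mu^2)/2$ with $z=EY(v_t)$. This gives

$$\begin{gathered}E[Y(K)Y(\phi_1)]\le f(0)\Big(\int Kv_t-\beta\Big)+O(h^2+\nu^2t^q)-\frac{\mu^2}2,\\ EY(\phi_1)^2\lesssim t^{-1}+\mu^2.\end{gathered} \tag{2.11}$$

If $\alpha<\beta$, then $j=q=0$ and $\int Kv_t\to\alpha$. In this case $\phi=t\phi_1$ has the required properties for small $\nu$.

Suppose now that $\alpha\ge\beta$. Then $\int Kv_t-\beta=\alpha-\beta+O(t^j)=O(t^q)$, and $h^2=o(t^q)$ as in Lemma 1. Hence

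$$E[Y(K)Y(\phi_1)]\le D_1t^q-\mu^2/2, \tag{2.12}$$

with $D_1>0$ independent of $\nu$.

If $j\le1$, let $y_0$ be a jump point of $K^{(j)}$. If $j=2$, let $y_0$ be a point near which $K$ is $C^2$ and at which $K''\ne0$. Uniformly for $0<|z|\le1$,

$$K(y_0+tz)=(\text{an affine function of }z)+t^j(P(z)+o(1)).$$

Here $P$ is a fixed nonzero multiple of $1_{\{z>0\}}$, $z_+$ or $z^2$, according as $j=0,1,2$. Since $F(y_0+tz)=F(y_0)+tzF'(y_0)+O(h^2t^2)$ and $F'(y_0)=O(h)$, it follows that

$$(KF)(y_0+tz)=(\text{an affine function of }z)+t^j\big(F(y_0)P(z)+o(1)\big). \tag{2.13}$$

Let $\omega\ne0$ be the component of $-P$ orthogonal to the affine functions in $L^2[-1,1]$, extended by zero. Put $\phi_2(y)=\omega((y-y_0)/t)$. Then $|\int\phi_2F|\lesssim h'^2t^3$, so

$$|EY(\phi_2)|\lesssim\sqrt C\,t^3=\nu t^{j+1-q/2},\qquad EY(\phi_2)^2\lesssim t.$$

By (2.9) and (2.13), the covariance of $Y(K)$ and $Y(\phi_2)$ is $t^{j+1}(-F(y_0)\|\omega\|_2^2+o(1))$. With $x=|\mu|t^{-q/2}$, we obtain

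$$E[Y(K)Y(\phi_2)]\le t^{j+1}(-2c_0+D_2\nu x),$$

where $c_0>0$ and $D_2$ do not depend on $\nu$.

Take $\lambda=c_0/D_1$ and

$$\phi=t^j\phi_2+\lambda t^{2j+1-q}\phi_1.$$

Together with (2.12), the last inequality gives

$$E[Y(K)Y(\phi)]\le t^{2j+1}(-c_0+D_2\nu x-\lambda x^2/2).$$

For small $\nu$ this is the first bound in (2.10), since $x\ge|\mu|$. The second follows from $q\le j$ and

$$EY(\phi)^2\lesssim t^{2j+1}+t^{4j+2-2q}(t^{-1}+\mu^2).$$

The variation of $\phi$ is $O(t^j+t^{2j-q})=O(1)$. $\square$

**LEMMA 3.** — *Assume (c), and let $S=S_n$ be an estimate. Suppose there is a constant $D$ such that, for every sufficiently large fixed $x$,*

$$\inf_{f\in\mathcal F}P_f\big(S>f(0)+3xh^2\big)\ge e^{-Dx^2C}\quad\text{for large }n. \tag{2.14}$$

*Then some estimate $T$ satisfies $R(f,T)\le R(f,S)-h^4e^{-c'C}$ on $\mathcal F$.*

*Proof.* — Put $\lambda=xh^2$ and $\ell=h\sqrt{x/B}$, and define

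$$\bar f=\frac{\#\{i:|X_i|\le\ell\}}{2n\ell},\qquad T=\min(S,\bar f+\lambda).$$

The bias of $\bar f$ is at most $\lambda/6$ in absolute value. By Bernstein's inequality,

$$P_f(|\bar f-f(0)|>z)\le2e^{-cn\ell z^2}\qquad(\lambda\le z\le M),$$

with $c$ independent of $x$. Note that $n\ell\lambda^2=x^{5/2}C/\sqrt B$.

Passing from $S$ to $T$ can increase the loss only if $f(0)-\bar f>\lambda$, and then by at most $(f(0)-\bar f)^2$. Since $f(0)-\bar f\le M$, integrating the tail bound shows that the expected increase is $O(\lambda^2e^{-cx^{5/2}C})$.

When $S>f(0)+3\lambda$ and $|\bar f-f(0)|\le\lambda$, we have $f(0)\le T\le f(0)+2\lambda$, so the loss falls by at least $5\lambda^2$. Thus

$$R(f,T)\le R(f,S)-\lambda^2\big(5e^{-Dx^2C}-O(e^{-cx^{5/2}C})\big).$$

It suffices to fix $x$ so large that $c\sqrt x>D$. $\square$

## 3. RESULTS

We start with deterministic bandwidths, for which [1, Corollary 2] bounds the limiting gain by a multiple of $1/C$.

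**THEOREM 1.** — *Assume (a) and (c). Then*

$$e^{-c'C}\le G_n(\hat f_h)\le c'C^{-1/4}.$$

*If $K$ is regular, then $\log(1/G_n(\hat f_h))\asymp C$. If $K$ satisfies (b) and is not regular, then $G_n(\hat f_h)\asymp C^{-\kappa}$, provided that $nh^7\to0$ in the case $q>0$.*

*Proof.* — The upper bounds on the gain are Lemma 1 with $S=\hat f_h$ and $s=0$. The polynomial lower bound is Lemma 2. Since $R(f,\hat f_h)\lesssim h^4$, the exponential lower bound follows from Lemma 3 once (2.14) is checked.

For a statistic $Y\ge0$ and a density $\tilde f$ dominated by $f$, the Cauchy–Schwarz inequality gives

$$(E_{\tilde f}Y)^2\le E_fY^2\cdot\exp\Big\{n\int(\tilde f-f)^2/f\Big\}. \tag{3.1}$$

Let $\eta(y)$ equal $1$ for $|y|\le A$, $-1$ for $A<|y|\le2A$, and $0$ elsewhere. Then $\tilde f=f+4xh^2\eta(\cdot/h)$ is a density, and the exponent in (3.1) is $O(x^2C)$. Under $\tilde f$ the estimate $\hat f_h$ has mean $f(0)+4xh^2+O(h^2)$ and standard deviation $O(\sigma)=o(h^2)$. None of the implied constants depends on $x$.

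For large $x$, the event in (2.14) therefore has $\tilde f$-probability tending to one. Applying (3.1) to its indicator proves (2.14). $\square$

Theorem 1 describes how an improvement of the Sacks–Strawderman type [10] disappears as $nh^5$ grows. It also clarifies the condition $\beta\le\alpha$ of [1], which is the analogue of Cohen's admissibility criterion [5] for linear estimates in a normal model. The gain tends to zero whether or not this condition holds, but the sign of $\alpha-\beta$ affects its order.

We turn to the adaptive estimate. Let $H$ be an even, compactly supported, twice differentiable kernel with $\int H=1$ and $H''$ bounded. Fix $A_1,a,b>0$ and $0<\varepsilon<1/5$, and put

$$\delta=A_1n^{-1/5+\varepsilon},\qquad U=\frac1{n\delta}\sum_iH(X_i/\delta),\qquad V=\frac1{n\delta^3}\sum_iH''(X_i/\delta).$$

The restriction $\varepsilon<1/5$, implicit in [1], says that $\delta\to0$. Define $\hat h$ by

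$$n\hat h^5=\Big(n^{-a}\vee\frac{\beta U}{\gamma^2V^2}\Big)\wedge n^b, \tag{3.2}$$

with $n\hat h^5=n^b$ when $V=0$. This is the bandwidth of [1]. The following is our main result.

**THEOREM 2.** — *Assume (a) and $\gamma\ne0$. Let $\hat h$ be given by (3.2), and write $G_n=G_n(\hat f_{\hat h})$. The following hold for large $n$.*

*(i) For every $b>0$,*

$$\exp\big(-c'n^{\min(b,5\varepsilon/2)}\big)\le G_n\le c'n^{-\min(b,2\varepsilon)/4}.$$

*(ii) Let $K$ be regular. If $b<5\varepsilon$, then*

$$G_n\le\exp\big(-cn^{\min(b,5\varepsilon-b)}\big).$$

*Moreover, $\log(1/G_n)\asymp n^b$ if and only if $b\le5\varepsilon/2$.*

*(iii) If $K$ satisfies (b) and is not regular, and $b\le\varepsilon/2$, then $G_n\asymp n^{-\kappa b}$, with $\kappa$ given by (2.1).*

The densities used for the upper bound in (i) are $C^\infty$ on $I$. That bound therefore holds on the class of twice differentiable densities considered in [1] as well, and implies their Corollary 3.

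*Proof.* — Say that an event holds *with overwhelming probability* if its complement has probability $O(n^{-k})$ for every $k$. Since $n\hat h^5\ge n^{-a}$, all the kernel estimates below are bounded by a fixed power of $n$. Such exceptional events thus contribute $O(n^{-k})$ to second moments, for every $k$.

*Preliminary bounds.* For densities bounded by $2M$ on $I$ and $0<z\le1$, Bernstein's inequality gives

$$P(|U-EU|>z)\le2e^{-cn\delta z^2},\qquad P(|V-EV|>z)\le2e^{-cn\delta^5z^2}. \tag{3.3}$$

For $f\in\mathcal F$ we have $E_fU=f(0)+O(\delta^2)$ and $E_fV=\int H(y)f''(\delta y)\,dy=O(1)$. Hence, with overwhelming probability,

$$m/2\le U\le2M,\qquad|V|\lesssim1,\qquad\hat h\gtrsim n^{-1/5}. \tag{3.4}$$

Let $P_n$ be the empirical measure. With overwhelming probability, all intervals $J$ satisfy

$$|(P_n-P)(J)|\lesssim\sqrt{P(J)/n}\,\log n+n^{-1}\log^2n. \tag{3.5}$$

To see this, apply Bernstein's inequality to the $O(n^2)$ intervals whose endpoints are quantiles of orders $i/n$. Then approximate $J$ by such intervals from inside and from outside.

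Let $L$ be $K$ or a kernel from Lemma 2. By its Jordan decomposition, $L$ is a mixture of indicators of subintervals of $[-2A,2A]$, with respect to a signed measure of bounded total variation. Suppose that the density is at most $2M$ on $I$. Then (3.5) implies, simultaneously for all small $h_1\gtrsim n^{-1/5}$,

$$|\hat f^L_{h_1}-E\hat f^L_{h_1}|\lesssim(nh_1)^{-1/2}\log n. \tag{3.6}$$

If also $f\in\mathcal F$ and $|h_2/h_1-1|\le\rho\le1/2$, then on the same event

$$|\hat f^L_{h_2}-\hat f^L_{h_1}|\lesssim(nh_1)^{-1/2}\Big(\sqrt\rho+\rho\sqrt{nh_1^5}+n^{-2/5}\Big)\log^2n. \tag{3.7}$$

For the centred parts, note that $1_{h_2J}-1_{h_1J}$ is a signed sum of two indicators of intervals of length $O(\rho h_1)$, and use (3.5) and (3.6). The means differ by $O(\rho h_1^2)$, because

$$\frac d{dh}E\hat f_h^L=\int yL(y)\big(f'(hy)-f'(0)\big)\,dy=O(h).$$

In each step below we choose a value of $C$ and put $h=(C/n)^{1/5}$ and $\Lambda=n\delta^5/C=(\delta/h)^5$. In every case (c) holds and $\Lambda$ is of the order of a positive power of $n$.

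For the families of Lemma 1, $Z_\theta f_\theta-f_0$ is $O(\sigma\tau)$ and is supported by an interval of length $O(h)$. Write $\gamma_H=\int y^2H(y)\,dy$. Since $\sqrt C\sigma h/\delta^3=\Lambda^{-3/5}$, we get

$$E_\theta U=1+s\delta^2\gamma_H/2+O(\sigma\tau),\qquad\sqrt C\,E_\theta V=\sqrt C\,s+O(\tau\Lambda^{-3/5}). \tag{3.8}$$

*Upper bound in (i).* Take $C=n^{\min(b,2\varepsilon)}$. Then $\Lambda\gtrsim C^{3/2}$ and $\sigma\le n^{-2/5}\le1/C$. Let $s\asymp C^{-1/2}$ be the positive root of

$$\gamma^2Cs^2=\beta(1+s\delta^2\gamma_H/2).$$

Use the family of Lemma 1(i), for which $\tau\lesssim\log^2n$. By (3.3) and (3.8), with overwhelming probability,

$$\frac{\beta U}{\gamma^2V^2}=C\big(1+O(C^{-3/4}\log^2n)\big).$$

As $n^{-a}\le C\le n^b$, the truncation in (3.2) can only bring this quantity closer to $C$. Thus $|\hat h/h-1|\le C^{-2/3}$ with overwhelming probability. By (3.7),

$$\sigma^{-2}\sup_\theta E_\theta(\hat f_{\hat h}-\hat f_h)^2\lesssim C^{-1/3}\log^4n=o(C^{-1/4}).$$

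Lemma 1 now gives $G_n\lesssim C^{-1/4}$.

*Upper bounds in (ii) and (iii).* Take $C=n^b$ and $s=0$. If $K$ is regular, use Lemma 1(iii) with $\tau=c_1\sqrt{\min(C,\Lambda)}$. In the other case use Lemma 1(ii); there $b\le\varepsilon/2<1/10$, so that $nh^7\to0$ and $C\lesssim\Lambda$.

In both cases $\tau\lesssim\sqrt{\min(C,\Lambda)}$. Hence (3.8) gives $E_\theta U\to1$ and $\sqrt C\,E_\theta V\to0$. By (3.3),

$$P_\theta(\hat h\ne h)\le P_\theta(U<1/2)+P_\theta\Big(V^2>\frac\beta{2\gamma^2C}\Big)\lesssim e^{-c\Lambda}.$$

The last term of (2.5) is therefore at most $n^{O(1)}e^{-c\Lambda}$, and both upper bounds follow.

*Lower bound in (i).* Take $C=n^{\min(b,5\varepsilon/2)}$. We check (2.14) for $S=\hat f_{\hat h}$. For $f\in\mathcal F$ and fixed $x\ge1$ put

$$\tilde f=f+4xh^2\eta(\cdot/h)+\Gamma_2C^{-1/2}\delta^2H''(\cdot/\delta),$$

with $\eta$ as in the proof of Theorem 1.

If $b\le5\varepsilon/2$, take $\Gamma_2=0$. Otherwise $n\delta^5\asymp C^2$, and we let $|\Gamma_2|$ be a large constant independent of $x$. The last term of $\tilde f$ contributes $\Gamma_2C^{-1/2}\int H''^2$ to $E_{\tilde f}V$. Choose the sign of $\Gamma_2$ to agree with the total contribution of the first two terms.

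Both perturbations integrate to zero, are supported by $I$ and tend to zero uniformly. So $\tilde f$ is a density, and

$$n\int(\tilde f-f)^2/f\lesssim x^2C+\Gamma_2^2\,n\delta^5/C\lesssim x^2C. \tag{3.9}$$

The perturbations change the means of $U$ and $V$ by $o(1)$, so (3.4) also holds under $\tilde f$.

We claim that $P_{\tilde f}(\hat h\le h)\to1$. If $\Gamma_2=0$, the truncation ensures it. Otherwise $|E_{\tilde f}V|\ge|\Gamma_2|C^{-1/2}\int H''^2$, while $V$ has standard deviation $O(1/C)$. For large $|\Gamma_2|$ this makes $\beta U/(\gamma^2V^2)\le C$ with probability tending to one, which proves the claim.

When $\Gamma_2\ne0$, we have $C^{-1/2}\delta^2\asymp C^{-1/10}h^2$. In either case, then, every deterministic $h_1\le h$ satisfies

$$E_{\tilde f}\hat f_{h_1}=f(0)+4xh^2+O(h^2),$$

with a constant independent of $x$. By (3.6), the deviation from this mean is $O(n^{-2/5}\log n)=o(h^2)$, simultaneously for $n^{-1/5}\lesssim h_1\le h$. For large $x$ it follows that

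$$P_{\tilde f}\big(\hat f_{\hat h}>f(0)+3xh^2\big)\to1.$$

Now (3.1) and (3.9) give (2.14). Since $R(f,\hat f_{\hat h})\le n^{O(1)}$, Lemma 3 yields $G_n\ge n^{-O(1)}e^{-c'C}$. As $C$ is a positive power of $n$, this completes (i).

The equivalence in (ii) follows as well. The two exponential bounds match when $b\le5\varepsilon/2$. For larger $b$ we have $\log(1/G_n)\lesssim n^{5\varepsilon/2}=o(n^b)$.

*Lower bound in (iii).* Take $C=n^b$, and let $L$ be given by Lemma 2. We show that the estimate $\hat f^L_{\hat h}$ achieves the required gain. To apply Lemma 2 we need a bandwidth close to $\hat h$ and independent of the observations in $J=[-2Ah,2Ah]$.

Take independent variables $\xi_i,\xi_i',\xi_i''$, $1\le i\le n$. Here $\xi_i$ and $\xi_i'$ have density $f$, and $\xi_i''$ has density $f$ conditioned on the complement of $J$. Put

$$X_i=\begin{cases}\xi_i,&\xi_i\in J,\\ \xi_i'',&\xi_i\notin J,\end{cases}\qquad X_i'=\begin{cases}\xi_i',&\xi_i'\in J,\\ \xi_i'',&\xi_i'\notin J.\end{cases}$$

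Both $X$ and $X'$ are samples from $f$, and $P(X_i\ne X_i')\lesssim h$. Compute $U',V',\hat h'$ from $X'$, and continue to compute all kernel estimates from $X$. Those with bandwidth at most $h$ are functions of $(\xi_i)$, which is independent of $\hat h'$. Conditioning on $\hat h'$, we obtain from Lemma 2 and (2.2)

$$R(f,\hat f^L_{\hat h'})\le(1-cC^{-\kappa})R(f,\hat f_{\hat h'}),\qquad R(f,\hat f_{\hat h'})\gtrsim E(n\hat h')^{-1}\ge1/n. \tag{3.10}$$

The difference $V-V'$ is an average of independent centred terms of size $O(\delta^{-3})$ and variance $O(h\delta^{-6})$. For $U-U'$ the corresponding bounds are $O(\delta^{-1})$ and $O(h\delta^{-2})$. By Bernstein's inequality, with overwhelming probability,

$$|U-U'|+\sqrt C\,|V-V'|\lesssim\sqrt C\,\delta^{-3}\sqrt{h/n}\,\log n=\Lambda^{-3/5}\log n.$$

On the half-plane $U\ge m/2$, the quantity $\log\hat h$ is a Lipschitz function of $(U,\sqrt C\,V)$, with a constant independent of $n$. Indeed, it is continuous, and wherever the truncation is inactive we have $\sqrt C\,|V|\ge\sqrt{\beta U}/|\gamma|\gtrsim1$.

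Since $b\le\varepsilon/2$, we have $\Lambda\gtrsim C^9$ and $n^{-2/5}\le C^{-4}$. Using (3.4) for both samples, we may therefore apply (3.7) with $h_1=\hat h'$, $h_2=\hat h$ and $\rho\asymp C^{-27/5}\log n$. With overwhelming probability,

$$|\hat f_{\hat h}-\hat f_{\hat h'}|+|\hat f^L_{\hat h}-\hat f^L_{\hat h'}|\le C^{-13/5}(n\hat h')^{-1/2}.$$

By Minkowski's inequality and the second part of (3.10), replacing $\hat h'$ by $\hat h$ changes the square root of either risk by $O(C^{-13/5})\,R(f,\hat f_{\hat h'})^{1/2}$. Because $\kappa\le5/2<13/5$, the first part of (3.10) gives, with a smaller $c$,

$$R(f,\hat f^L_{\hat h})\le(1-cC^{-\kappa})R(f,\hat f_{\hat h})\qquad(f\in\mathcal F).\qquad\square$$

*Remark 1.* — Convergence of the gain to zero does not depend on the particular rule (3.2). Assume (a) and $\gamma\ne0$, and let $S_n$ be any estimate. Suppose that for each small fixed $s>0$ there is a density $f_0$, equal to $1+sx^2/2$ on $I$, such that

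$$n^{8/5}E_{f_0}(S_n-\hat f_h)^4\to0,$$

where $h$ is the bandwidth (1.2) for $f_0$. Then $G_n(S_n)\to0$.

To prove this, put $C=\beta/(\gamma^2s^2)$ and let $s=s_n$ tend to zero so slowly that $e^C\sigma^{-4}E_{f_0}(S_n-\hat f_h)^4\to0$. The family of Lemma 1(i) satisfies $n\int(f_\theta-f_0)^2/f_0\lesssim\tau^2=o(C)$. By (3.1), the last term of (2.5) tends to zero, and so does $\Delta$.

*Remark 2.* — We have not determined the order of $\log(1/G_n)$ for regular kernels when $b>5\varepsilon/2$, nor the order of $G_n$ for the other piecewise $C^2$ kernels when $b>\varepsilon/2$. The bounds of Theorem 2(i) hold in these ranges but do not match. The sharp constants also remain open.

## REFERENCES

[1] J. BRETAGNOLLE and J. MIELNICZUK, On Asymptotic Minimaxity of the Adaptative Kernel Estimate of a Density Function, *Ann. Inst. H. Poincaré Probab. Statist.*, Vol. **25**, 1989, pp. 143-152.

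[2] L. D. BROWN and R. H. FARRELL, A Lower Bound for the Risk in Estimating the Value of a Probability Density, *J. Amer. Statist. Assoc.*, Vol. **85**, 1990, pp. 1147-1153.

[3] L. D. BROWN, M. G. LOW and L. H. ZHAO, Superefficiency in Nonparametric Function Estimation, *Ann. Statist.*, Vol. **25**, 1997, pp. 2607-2625.

[4] D. B. H. CLINE, Admissible Kernel Estimators of a Multivariate Density, *Ann. Statist.*, Vol. **16**, 1988, pp. 1421-1427.

[5] A. COHEN, Estimates of Linear Combinations of the Parameters in the Mean Vector of a Multivariate Distribution, *Ann. Math. Statist.*, Vol. **36**, 1965, pp. 78-87.

[6] D. L. DONOHO and R. C. LIU, Geometrizing Rates of Convergence, III, *Ann. Statist.*, Vol. **19**, 1991, pp. 668-701.

[7] R. D. GILL and B. Y. LEVIT, Applications of the van Trees Inequality: a Bayesian Cramér–Rao Bound, *Bernoulli*, Vol. **1**, 1995, pp. 59-79.

[8] S. KARLIN, Admissibility for Estimation with Quadratic Loss, *Ann. Math. Statist.*, Vol. **29**, 1958, pp. 406-436.

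[9] O. V. LEPSKI, On a Problem of Adaptive Estimation in Gaussian White Noise, *Theory Probab. Appl.*, Vol. **35**, 1990, pp. 454-466.

[10] J. SACKS and W. STRAWDERMAN, Improvements on Linear Minimax Estimates, in *Statistical Decision Theory and Related Topics III*, Vol. **2**, Academic Press, 1982, pp. 287-304.

[11] J. SACKS and D. YLVISAKER, Asymptotically Optimum Kernels for Density Estimation at a Point, *Ann. Statist.*, Vol. **9**, 1981, pp. 334-346.

[12] M. WOODROOFE, On Choosing a Delta-Sequence, *Ann. Math. Statist.*, Vol. **41**, 1970, pp. 1665-1671.

[13] E. H. YOUNG, *The Augmented van Trees Inequality*, Preprint, arXiv:2603.04686, 2026.
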